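# The Price of Learning in System-2 Recommenders

Claude

*Autonomous unpublished manuscript*

### An Asymptotically Sharp Competitive Ratio for Cumulative Utility on the Unit Ball

## Abstract

Agarwal, Usunier, Lazaric and Nickel model a user's returns to a platform as a Hawkes process with a fast impulsive component and a slow utility-driven one. They infer utility from return times and propose long-run cumulative utility as a platform objective. We determine how well a platform that must learn the user can pursue this objective. We keep their affine link, allow any session vector in the $d$-dimensional unit ball, and compare with an oracle that knows the user.

Fix the base rate $\mu$ and the decay rates $\beta_1,\beta_2$. As the horizon and then the dimension grow, the largest fraction of the oracle's utility that can be guaranteed for all users is
$$(1+o(1))\,\frac{\mu(1/\beta_1+1/\beta_2)}{d^2}.$$
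For $d\ge6$ we also give an explicit impossibility bound at every horizon. The hard users are at or near the critical boundary of the model. Their two systems agree, so better disentangling cannot help. In contrast, for a known subcritical user and any compact inventory, ranking by per-session utility secures a $3-2\sqrt2$ fraction of the long-run optimum, and this constant is sharp.

## 1 Introduction

Engagement can be a poor guide to what users want (Kleinberg et al., 2022). Agarwal et al. (2024) suggest using return times instead. In their model, each session raises the user's arrival rate briefly through System-1 and for longer through System-2. They give identifiability and consistency results for sessions chosen independently of the arrivals, and they rank content by the estimated System-2 embedding.

They also observe that total utility depends on how often the user comes back, and they leave the resulting control problem open. This raises two questions:

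- *If the user is known, how much long-run utility does per-session ranking lose?*
- *If the user is unknown, does the cost of learning become negligible over a long horizon?*

Consistency and bandit theory both suggest that the second answer is yes. In the worst case it is no, once the dimension is moderately large. The obstacle is that the platform's samples are themselves produced by its recommendations. A session informs the platform about the direction of the user's taste only to the extent that it departs from that direction, and the departure costs future sessions. For the hard users, each unit of Fisher information costs at least one return visit, together with all the visits that it would have triggered.

Let $m=\mu(1/\beta_1+1/\beta_2)$. Let $\rho_T(d)$ be the best worst-case ratio between a learner's and the oracle's expected utility up to time $T$, with the affine link and the unit ball as inventory. Our contributions are as follows.

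- **Planning.** For a known user with embeddings of norm below one, repeating one session is optimal in the long run. Per-session ranking has approximation ratio exactly $3-2\sqrt2$ over compact inventories (Theorem 1).
- **Learning.** For $d\ge6$, Theorems 2 and 3 give
$$\frac{m}{(d-1)^2+10m}\le\liminf_{T\to\infty}\rho_T(d)\le\limsup_{T\to\infty}\rho_T(d)\le\frac{2m}{(d-3)^2-6}.$$
- **The sharp constant.** For fixed $\mu,\beta_1,\beta_2$, both limits are $(1+o(1))m/d^2$ as $d\to\infty$ (Theorem 4).

The experiments of Agarwal et al. use $d=10$, $\mu=0.3$, $\beta_1=4$ and $\beta_2=1$. With these values and the full ball as inventory, the best long-horizon guarantee lies between 0.44% and 1.75% of the oracle's utility.

## 2 Preliminaries and Problem Setup

### 2.1 The Recommender Model

Fix $\mu>0$ and $\beta_1>\beta_2>0$. A user is a pair $(u_1,u_2)$ of vectors in the closed unit ball $\mathbb B^d$, representing moreishness and utility. Session $i$ occurs at time $t_i$ and has a vector $v_i$ in an inventory $\mathcal V\subseteq\mathbb B^d$. Starting from an empty history, sessions arrive with intensity
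$$\lambda_t=\mu+\sum_{t_i<t}\sum_{\ell=1}^2\alpha_\ell(v_i)\beta_\ell e^{-\beta_\ell(t-t_i)},\qquad \alpha_\ell(v)=\frac{1+u_\ell\cdot v}{4}.\tag{1}$$
This is the model of Agarwal et al. with the link used in their experiments.

A *policy* chooses $v_i$ from $t_1,\dots,t_i$ and a private random seed. It may depend on $\mu,\beta_1,\beta_2$ and the horizon. A user is *aligned* if $u_1=u_2$.

### 2.2 The Hawkes Process and Its Budget

We use the branching description of (1) (Hawkes and Oakes, 1974). Spontaneous sessions arrive at rate $\mu$. Each session has a Poisson number of children of type $\ell$, with mean $\alpha_\ell(v_i)$ and independent $\mathrm{Exp}(\beta_\ell)$ delays.

Call $D(v)=1-\alpha_1(v)-\alpha_2(v)$ the *deficit* of $v$. Write $D_i=D(v_i)$ and $a_i=1-D_i$. Let $N_t$ count sessions, and put
$$B=\mu T,\qquad M_t=N_t-\int_0^t\lambda_s\,ds,\qquad R_t=\sum_{t_i\le t}D_i,$$
$$X_t=\sum_{t_i\le t}\sum_\ell\alpha_\ell(v_i)e^{-\beta_\ell(t-t_i)},\qquad k(t)=\frac12\sum_\ell\beta_\ell e^{-\beta_\ell t}.$$

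The next lemma, proved in the Appendix, shows that $B$ acts as a budget for deficits.

**Lemma 1.** *The following hold for every user and policy. The constant $C$ depends only on $\mu,\beta_1,\beta_2$.*

*(a) $R_t+X_t=\mu t+M_t$. In particular, $\mathbb ER_T\le B$.*

*(b) $\mathbb EN_T\le N_T^*$, where $N_T^*$ is the mean count when all deficits vanish, and $B^2/m\le N_T^*=(1+o(1))B^2/m$. Also $\mathbb EN_T^2\le CT^4$ for $T\ge1$.*

*(c) If all deficits up to time $t$ are at least a constant $D_0>0$, then $\mathbb EX_t\le C/D_0$.*

*(d) If $v$ is served throughout a fixed interval of length $\tau$, the expected number of sessions in it, given the past, is at least*
$$\frac{\mu\tau}{D(v)+2/(\beta_2\tau)}.$$

### 2.3 Goal

The cumulative utility is $U_T=\sum_{t_i\le T}\alpha_2(v_i)$. Let $\mathrm{OPT}_T(u_1,u_2)$ be the supremum of $\mathbb EU_T$ over policies for that user. For $\mathcal V=\mathbb B^d$, the *competitive ratio* is
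$$\rho_T(d)=\sup_{\text{policies}}\ \inf_{u_1,u_2\in\mathbb B^d}\frac{\mathbb EU_T}{\mathrm{OPT}_T(u_1,u_2)}.$$

For an aligned user of unit norm, serving $u_2$ has deficit zero and utility $1/2$ per session. Since $U_T\le N_T/2$ always, Lemma 1(b) gives, for such a user,
$$\frac{\mathbb EU_T}{\mathrm{OPT}_T}\le\frac{m\,\mathbb EN_T}{B^2}.\tag{2}$$

## 3 Planning and Learning

### 3.1 Planning for a Known User

We first show that planning accounts for only a dimension-free loss.

**Theorem 1.** *Let $\mathcal V\subseteq\mathbb B^d$ be compact and let $|u_1|,|u_2|<1$. Then*
$$\lim_{T\to\infty}\frac{\mathrm{OPT}_T}T=\mu\max_{v\in\mathcal V}\frac{\alpha_2(v)}{D(v)},$$
*and a constant policy attains this rate. Always serving a maximizer of $u_2\cdot v$ attains at least $3-2\sqrt2$ times this rate. No larger constant is valid, even for two items in the plane.*

*Proof.* Let $v^*$ maximize $\alpha_2/D$. Then $U_T\le R_T\,\alpha_2(v^*)/D(v^*)$, so Lemma 1(a) and (d) give the first claim. Applied to a one-point inventory, the claim shows that always serving $v$ has rate $\mu\alpha_2(v)/D(v)$.

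The function $\delta(x,y)=\sqrt{1-x\cdot y}$ satisfies the triangle inequality on $\mathbb B^d$. To see this, extend each vector to a unit vector using a new coordinate of its own. Then $\sqrt2\,\delta$ becomes Euclidean distance.

Let $v$ maximize $u_2\cdot v$, and put $a=\delta(u_1,v^*)$ and $b=\delta(u_2,v^*)$. Then $\delta(u_2,v)\le b$ and $\delta(u_1,v)\le a+2b$. Hence
$$4D(v)\le(a+2b)^2+b^2\le(3+2\sqrt2)(a^2+b^2)=(3+2\sqrt2)\,4D(v^*),$$
because the quadratic form has eigenvalues $3\pm2\sqrt2$. Since $\alpha_2(v)\ge\alpha_2(v^*)$, the guarantee follows.

For sharpness, place $u_1,v^*,u_2,v$ on the unit circle at angles $0,a,a+b,a+2b$, with $b=(1+\sqrt2)a$. The two items have equal utility, and $D(v)/D(v^*)\to3+2\sqrt2$ as $a\to0$. An arbitrarily small perturbation puts $u_1,u_2$ inside the disc and ranks $v$ strictly first. ∎

### 3.2 A Bound at Every Horizon

From now on $\mathcal V=\mathbb B^d$ and $p=d-1$.

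**Theorem 2.** *Let $d\ge6$ and $0<r\le1$. Let $u_1=u_2=r\omega$, with $\omega$ uniform on the unit sphere. For every policy and every $T>0$,*
$$\mathbb EN_T\le\frac{2B^2+3d^2B}{(d-3)^2-6}.$$
*Consequently,*
$$\rho_T(d)\le \frac{m\,(2+3d^2/B)}{(d-3)^2-6}.$$

The proof uses a potential that combines the number of pending sessions with the information collected so far.

*Proof.* The likelihood of a trajectory is continuous in $r$, so by Fatou's lemma it suffices to treat $r<1$. Then the $a_i$ are bounded away from zero and all moments below are finite.

For an aligned user, session $i$ has $Y_i\sim\mathrm{Poisson}(a_i)$ children. Their delays have density $k$, whatever $\omega$ and $v_i$ are. Let $\mathcal W$ consist of the spontaneous arrival times, an infinite list of potential delays for each session, and the seed. It is independent of $\omega$. Both $t_i$ and $v_i$ are functions of $(\mathcal W,Y_1,\dots,Y_{i-1})$.

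Let $I$ be the number of spontaneous sessions in $[0,T]$, and put
$$Z_i=I+\sum_{j\le i}(Y_j-1).$$
If $t_i\le T$, each of the first $i$ sessions is spontaneous or is a child of an earlier one. Hence $Z_{i-1}\ge1$ and $Z_i\ge0$.

Let $w_i$ be the spherical gradient of $f_i(\omega)=r\omega\cdot v_i=1-2D_i$. The likelihood $\mathcal L_i(\omega)$ of $Y_1,\dots,Y_i$ given $\mathcal W$ has spherical score
$$S_i=\sum_{j\le i}\frac{w_j}{2a_j}(Y_j-a_j).$$
Since $|w_i|^2=r^2|v_i|^2-f_i^2\le4a_iD_i$, the information in a session is at most its deficit:
$$J_i:=\frac{|w_i|^2}{4a_i}\le D_i.\tag{3}$$

The spherical Laplacian of $f_i$ is $-pf_i$. Integration by parts, with the data fixed, gives $\int\nabla\mathcal L_{i-1}\cdot\nabla f_i=p\int\mathcal L_{i-1}f_i$. Thus
$$\mathbb E\big[\mathbf 1_{t_i\le T}\,S_{i-1}\cdot w_i\big]=p\,\mathbb E\big[\mathbf 1_{t_i\le T}(1-2D_i)\big].\tag{4}$$

Now define the potential
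$$\Phi_i=Z_i|S_i|^2+\tfrac12Z_i^2.$$
Condition on $(\omega,\mathcal W,Y_1,\dots,Y_{i-1})$, with $t_i\le T$. Write $Z=Z_{i-1}$ and $S=S_{i-1}$, and drop the index $i$ elsewhere. The second and third central moments of $Y_i$ both equal $a$. So the conditional mean of $\Phi_i-\Phi_{i-1}$ is
$$-D|S|^2+S\cdot w+Z(J-D)+aJ+\tfrac12(D^2+a).$$
By (3), this is at most
$$-D|S|^2+S\cdot w+D+\tfrac12.\tag{5}$$

Moreover,
$$\tfrac p2S\cdot w\le p|S|\sqrt{aD}\le D|S|^2+\tfrac{p^2}4a.$$
So (5) is at most $\frac{p^2}4(1-D)-(\frac p2-1)S\cdot w+D+\frac12$.

Take expectations using (4), and sum over $i\le N_T\wedge n$:
$$0\le\mathbb E\Phi_{N_T\wedge n}\le\frac{\mathbb EI^2}2-\frac{p^2-4p-2}4\,\mathbb E[N_T\wedge n]+\frac{3p^2-8p+4}4\,\mathbb ER_T.$$
We have $\mathbb EI^2=B^2+B$, $\mathbb ER_T\le B$ and $p^2-4p-2=(d-3)^2-6>0$. Letting $n\to\infty$ proves the first claim. The second follows from (2) with $r=1$. ∎

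### 3.3 A Policy That Only Counts Sessions

**Theorem 3.** *For every $d\ge2$,*
$$\liminf_{T\to\infty}\rho_T(d)\ge\frac m{(d-1)^2+10m}.$$
*The bound is approached by policies that know $T$ but not $\mu,\beta_1,\beta_2$.*

Put $s=(u_1+u_2)/2$, so that $D(v)=(1-s\cdot v)/2$. The smallest deficit is $g=(1-|s|)/2$.

To *compare* two vectors $v_+,v_-$ for time $\tau$, serve each for time $\tau$ and record the session counts $C_+,C_-$. The result is $\Delta=(C_+-C_-)/(C_++C_-)$, with $0/0=0$.

Fix $\theta\in(0,1/4]$ and let $\gamma=\theta^2/2+\theta^3$. Note that $(1-\gamma)^2+\theta^2<1$. The policy has three stages.

1. **Pilot.** For each coordinate $j$, compare $\pm e_j/2$ for time $T^{3/4}$, and let $\tilde s_j$ be twice the result. If $|\tilde s|<1/2$, serve $0$ until time $T$.
2. **Probe.** Otherwise, complete $b_0=\tilde s/|\tilde s|$ to an orthonormal basis $b_0,\dots,b_p$. For each $j\ge1$, compare $(1-\gamma)b_0\pm\theta b_j$ for time $T/(4p)$, with result $\Delta_j$.
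3. **Commit.** Until time $T$, serve the unit vector $\hat v$ in the direction of $b_0+\frac\gamma\theta\sum_j\Delta_jb_j$.

*Proof of Theorem 3.* It suffices to bound the ratio along an arbitrary sequence of users and horizons $T\to\infty$ for which $g$ converges, say to $g_0$. Implied constants may depend on $d,\theta,\mu,\beta_1,\beta_2$.

*Accuracy of a comparison.* In the first two stages, deficits are bounded away from zero. Let $M_\pm$ be the increments of $M$ over the two blocks of a comparison. Lemma 1(a) and (c), together with orthogonality of martingale increments, give
$$D_\pm C_\pm=\mu\tau+M_\pm+O_P(1),$$
$$\mathbb E(M_+-M_-)^2=\mathbb E(C_++C_-)=\mu\tau\,\mathbb E\big[D_+^{-1}+D_-^{-1}\big]+O(1).\tag{6}$$
We have $\Delta=\tanh(\frac12\log(C_+/C_-))$, and $\tanh$ is 1-Lipschitz. Therefore
$$\left|\Delta-\frac{D_--D_+}{D_-+D_+}\right|\le\frac{|M_+-M_-|}{2\mu\tau}+O_P(1/\tau).\tag{7}$$
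In particular, $|\tilde s-s|=O_P(T^{-3/8})$.

*Accuracy of $\hat v$.* Suppose that probing occurs, and write $s_j=s\cdot b_j$. Then $s_j=O_P(T^{-3/8})$ for $j\ge1$. Also $s_0\ge\frac12-o_P(1)$ and $1-s_0=2g+O_P(T^{-3/4})$. In the $j$th probe,
$$\frac\gamma\theta\cdot\frac{D_--D_+}{D_-+D_+}=\frac{\gamma s_j}{1-(1-\gamma)s_0}=\frac{s_j}{s_0}+O_P(gT^{-3/8}+1/T).$$

With $\tau=T/(4p)$, set
$$W=\frac{\gamma^2}{\theta^2}\sum_{j=1}^p\frac{(M_{j+}-M_{j-})^2}{4\mu^2\tau^2},$$
and set $W=0$ if there is no probing. By (6), $\mathbb EW=O(1/T)$.

Normalization is 1-Lipschitz on vectors of norm at least one. So (7) gives
$$\big|\hat v-s/|s|\big|\le\sqrt W+O_P(gT^{-3/8}+1/T).$$
Consequently,
$$\hat D:=D(\hat v)=g+\tfrac{|s|}4\big|\hat v-s/|s|\big|^2\le g+W/4+o_P(g+1/T).\tag{8}$$

*Utility.* The last stage lasts $(\frac12-o(1))T$. We have $\alpha_2(\hat v)\ge\frac12-\hat D$ and $\mu/\beta_2\le m$. By Lemma 1(d), the conditional expected utility of this stage is at least
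$$(1-o(1))\,\big(\tfrac12-\hat D\big)_+\,\frac{B^2}{2B\hat D+8m}.\tag{9}$$
By Lemma 1(a) and (b), $\mathrm{OPT}_T\le(1+o(1))B^2/(2x)$, where $x=\max(Bg,m)$.

Suppose $g_0=0$. Probing occurs with probability tending to one, and all probe deficits tend to $\gamma/2$ in probability. By (6) and bounded convergence,
$$\mathbb EW=(2+4\theta+o(1))\,p^2/B.$$
Restrict to an event of probability $1-o(1)$ on which $\hat D=o(1)$ and the error in (8) is $o(g+1/T)$. Jensen's inequality, applied to (9) on this event, gives
$$\frac{\mathbb EU_T}{\mathrm{OPT}_T}\ge\frac{(1-o(1))\,x}{2x+(1+2\theta)p^2+8m}\ge\frac{(1-o(1))\,m}{(1+2\theta)p^2+10m}.$$

Suppose $g_0>0$. There are two branches.

- The branch that serves $0$ has vanishing probability unless $g_0\ge1/4$. It earns at least $(1-o(1))B/4$, which is at least a fraction $g_0/2-o(1)$ of $\mathrm{OPT}_T$.
- The probing branch has vanishing probability unless $g_0\le1/4$. By (8) and (9), it earns at least a fraction $\frac12-g_0-o_P(1)$.

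So the ratio is at least $1/8-o(1)$, and $1/8>m/(p^2+10m)$. Letting $\theta\to0$ completes the proof. ∎

### 3.4 The Sharp Constant

Theorems 2 and 3 differ by a factor of two for large $d$. The slack is in Theorem 2, which credits every deficit with information. Repeating one imperfect recommendation incurs deficits but reveals little, since it measures only one direction. The next proof discards such directions.

**Theorem 4.** *For fixed $\mu,\beta_1,\beta_2$,*
$$\lim_{d\to\infty}d^2\liminf_{T\to\infty}\rho_T(d)=\lim_{d\to\infty}d^2\limsup_{T\to\infty}\rho_T(d)=m.$$

We first describe the hard users. Fix $\epsilon\in(0,1)$, and choose $K$ such that
$$(1+\epsilon)^{-1/2}+4/K^2<1.\tag{10}$$
Put $\eta=p/\sqrt B$ and $n=\lceil(1+\epsilon)B^2/p^2\rceil$. Draw $z$ uniformly from $K\mathbb B^p$. For large $T$, take the aligned user
$$u=u(z)=\big(\sqrt{1-\eta^2|z|^2},\ \eta z\big).$$

Stop observing at $\sigma=T\wedge t_n$. Sums over $i$ now run over sessions up to time $\sigma$. Let $y_i$ denote the last $p$ coordinates of $v_i$.

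For any $u'\in\mathbb R^d$, define
$$\lambda_t(u')=\mu+\sum_{t_i<t}k(t-t_i)\frac{1+u'\cdot v_i}2,$$
$$\mathcal L(u')=\prod_i\lambda_{t_i}(u')_+\;\exp\int_0^\sigma\big(1-\lambda_t(u')_+\big)dt.$$
Let $\mathbb Q$ be the law of the data, including the seed, under unit-rate Poisson arrivals. Then $\mathcal L(u)$ is the density of the data with respect to $\mathbb Q$. For every $u'$, even outside the ball, $\mathcal L(u')$ is a stopped nonnegative local martingale started at one. Hence $\mathbb E_{\mathbb Q}\mathcal L(u')\le1$.

For $h\in\mathbb R^p$, put $\Lambda(h)=\mathcal L(u+(0,\eta h))/\mathcal L(u)$. Define
$$G_t=\frac\eta2\sum_{t_i<t}k(t-t_i)y_i,\qquad S=\int_0^\sigma\frac{G_t}{\lambda_t}\,dM_t,\qquad V=\int_0^\sigma\frac{G_tG_t^\top}{\lambda_t(e_1)}\,dt.$$
Let $\Pi_0$ be the orthogonal projection onto $(\sum_iy_i)^\perp$. Both $V$ and $\Pi_0$ are functions of the data alone. The following lemma is proved in the Appendix.

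**Lemma 2.** *Fix $p$ and let $T\to\infty$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2e^{-p/4}+o(1)$ on which the following hold. All $o(1)$ terms are deterministic and uniform over policies.*

*(a) $|S|$ is bounded by a constant depending on $p$ and $K$. Uniformly for $h$ in bounded sets,*
$$\log\Lambda(h)=h\cdot S-\tfrac12h^\top Vh+o(1).$$

*(b) $\operatorname{tr}V\le(5+K^2)p^2$.*

*(c) If $N_T\ge n$, then*
$$\operatorname{tr}(\Pi_0V)\le p^2\Big(1+p^{-1/2}-\tfrac{1+\epsilon}4|\Pi_0z|^2\Big)+o(1).$$

*Proof of Theorem 4.* Take $p$ large, and then $T$ large. The $O(\cdot)$ constants in this proof depend only on $K$.

Let $\Pi$ project orthogonally onto the complement of the span of $\sum_iy_i$ and the top $\lceil\sqrt p\rceil$ eigenvectors of $V$. It depends only on the data, and its rank $q$ is at least $p-\sqrt p-2$. On $\mathcal E$, Lemma 2(b) shows that its range lies in a span of eigenvectors of $V$ with eigenvalues $O(p^{3/2})$.

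Put $r=|\Pi z|$. Almost surely, $0<r\le|\Pi_0z|\le K$.

*Step 1: the projected score is small.* For fixed $h$ we have $\mathbb E\Lambda(h)\le1$. By Lemma 2(a),
$$\limsup_T\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{h\cdot S-h^\top Vh/2}\big]\le1.$$
Integrate over $h\sim\mathcal N(0,I/\nu)$ with $\nu=p^{7/4}$. The bound on $|S|$ justifies the reverse Fatou lemma, and we obtain
$$\limsup_T\mathbb E\Big[\mathbf 1_{\mathcal E}\det(I+V/\nu)^{-1/2}e^{S^\top(\nu I+V)^{-1}S/2}\Big]\le1.$$

The largest eigenvalue of $V$ contributes $O(\log p)$ to $\log\det(I+V/\nu)$. The other eigenvalues sum to at most $\operatorname{tr}(\Pi_0V)$. By Markov's inequality, on $\mathcal E$ and outside an event of probability $2e^{-p^{1/8}}$,
$$S^\top(\nu I+V)^{-1}S\le\operatorname{tr}(\Pi_0V)/\nu+O(p^{1/8}).$$
Since $|\Pi S|^2$ is at most $\nu+O(p^{3/2})$ times the left side,
$$|\Pi S|^2\le\operatorname{tr}(\Pi_0V)+O(p^{15/8}).\tag{11}$$

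*Step 2: $r$ and the projected score cannot both be small.* We transport the prior to a slightly larger sphere. Let
$$\delta=p^{-3/4},\qquad x=\sqrt{1+\delta/r^2}-1,\qquad h=x\Pi z.$$
For fixed data, the map $z\mapsto z'=z+h$ acts radially on the range of $\Pi$, by $r\mapsto\sqrt{r^2+\delta}$. It is injective, has Jacobian $(1+x)^{q-2}$, and satisfies $|z'|^2=|z|^2+\delta$. Moreover,
$$u(z)+(0,\eta h)=\tilde u(z'):=\big(\sqrt{1-\eta^2(|z'|^2-\delta)},\ \eta z'\big).$$

The function $\tilde u$ does not involve the data. Changing variables for fixed data and then applying Tonelli's theorem gives
$$\mathbb E\big[(1+x)^{q-2}\Lambda(h)\big]\le\frac1{\operatorname{vol}(K\mathbb B^p)}\int_{|z'|^2\le K^2+\delta}\mathbb E_{\mathbb Q}\mathcal L(\tilde u(z'))\,dz'\le e^{p\delta/(2K^2)}.$$

Since $\delta=r^2x(2+x)$, we have $|h|^2=x^2r^2\le\delta\min(1,x)$. Apply Markov's inequality and Lemma 2(a). On $\mathcal E$ and outside an event of probability $e^{-p^{1/8}}$,
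$$(q-2)\log(1+x)\le xr|\Pi S|+O(p^{3/2})x^2r^2+\frac{p\delta}{2K^2}+p^{1/8}+1.\tag{12}$$

By (11), $|\Pi S|=O(p)$. So the right side of (12) is $O(p^{3/4})$, and hence $x=O(p^{-1/4})$. In the other direction, $x=\delta/(r^2(2+x))\ge\delta/(3K^2)$.

Now divide (12) by $px$. The left side becomes $1-O(p^{-1/4})$. On the right, the second term becomes $O(p^{-1/4})$, the third becomes $r^2(1+x/2)/K^2$, and the remainder is $O(p^{-1/8})$. Therefore
$$1\le\frac{r|\Pi S|}p+\frac{r^2}{K^2}+O(p^{-1/8}).\tag{13}$$

*Step 3: conclusion.* If also $N_T\ge n$, then (11) and Lemma 2(c) give
$$\frac{|\Pi S|^2}{p^2}+\frac{1+\epsilon}4r^2\le1+O(p^{-1/8}).$$
Up to errors $O(p^{-1/8})$, this implies $r^2\le4$. By the AM–GM inequality, it also implies $r|\Pi S|/p\le(1+\epsilon)^{-1/2}$ up to the same errors. For large $p$, these bounds contradict (10) and (13). Hence
$$\limsup_T\mathbb P(N_T\ge n)\le5e^{-p^{1/8}}.$$

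By Cauchy–Schwarz and Lemma 1(b), $\mathbb EN_T\le n+\sqrt{CT^4\,\mathbb P(N_T\ge n)}$. Then (2) gives
$$\limsup_T\rho_T(d)\le\frac{(1+\epsilon)m}{p^2}+C'e^{-p^{1/8}/2},$$
where $C'$ does not depend on $d$. Let $d\to\infty$ and then $\epsilon\to0$. Theorem 3 supplies the matching bound. ∎

## 4 Discussion

**Strictly subcritical users.** Consider aligned users of norm $1-2g$, with $0<g<1/2$ and $d\ge6$. Serving the user's own direction maximizes per-session utility and has deficit $g$. By Theorem 2 and Lemma 1(d), every policy has such a user with
$$\frac{\mathbb EU_T}{\mathrm{OPT}_T}\le\Big(g+\frac2{\beta_2T}\Big)\frac{2\mu T+3d^2}{(d-3)^2-6}.$$
For small $g$ and large $d$, this is small throughout the range $1/\beta_2\ll T\ll d^2/(\mu g)$.

**One fixed user.** Suppose the policy does not depend on $T$ and $d\ge6$. Applying Fatou's lemma to Theorem 2 yields a single aligned unit-norm user for whom
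$$\liminf_T\frac{\mathbb EU_T}{\mathrm{OPT}_T}\le\frac{2m}{(d-3)^2-6}.$$
So the hard user need not change with the horizon.

**Additional signals.** Suppose each session also yields a rating $u_2\cdot v_i$ with independent Gaussian noise of variance $\varsigma^2$. Put $c=1+4/\varsigma^2$. In the proof of Theorem 2, the score gains an independent increment, and the information per session is at most $cD_i$. With the potential $Z|S|^2+cZ^2/2$, bound (5) holds with $c/2$ in place of $1/2$. Thus
$$\limsup_T\rho_T(d)\le\frac{2cm}{p^2-4p-2c}$$
whenever the denominator is positive. Even noisy direct reports of utility leave the order $1/d^2$ unchanged.

## 5 Limitations

**Worst-case users.** The hard users lie at or near criticality, where the linear model lets visit rates become arbitrarily large. The results do not say that typical users are this costly to learn. They do not cover saturating intensities or nonlinear links.

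**Inventory and prior knowledge.** Theorems 2–4 take the whole ball as inventory and treat one user in isolation. A fixed finite catalog, or information from other users, may permit better ratios.

**Order of limits.** The sharp constant is for $T\to\infty$ followed by $d\to\infty$. For fixed $d$, we give bounds but not the exact value.

## 6 Related Work

The model and the long-run objective are due to Agarwal et al. (2024), who build on Kleinberg et al. (2022). Anwar et al. (2024) study temptation in a different recommendation model. We know of no earlier competitive-ratio bound for the Hawkes objective. Herrera-Marín (2026) proves estimation lower bounds for passively observed, nearly critical Hawkes processes.

Policy-dependent horizons appear in bandits with knapsacks (Badanidiyuru et al., 2018) and in departing bandits (Ben-Porat et al., 2022). The reward-to-cost rule in the first part of Theorem 1 is familiar from those works. Ben-Porat et al. obtain sublinear regret over a stream of users, assuming click probabilities bounded away from one.

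The closest technical work concerns linear bandits on a sphere or ball. Rusmevichientong and Tsitsiklis (2010) prove an $\Omega(d\sqrt n)$ regret bound by charging exploration in orthogonal directions to regret. Inequality (3) is a Poisson form of that idea. Zhang et al. (2025) prove a local minimax bound and match it, up to a universal constant, with an explore-explore-then-commit algorithm. Our policy has the same outline.

Solving $d\sqrt n\approx B$ suggests the order in Theorem 2. However, those results bound expected regret after a fixed number of rounds. They do not bound the expected number of self-generated rounds, which rare lucky runs could dominate, and they do not determine the constant.

Identity (4) is the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Step 1 of Theorem 4 is the method of mixtures, as used by Abbasi-Yadkori et al. (2011). To our knowledge, the potential $\Phi$ and the data-dependent transport in Step 2 are new.

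## 7 Conclusion

In the dual-system Hawkes model, learning a user from return times uses up the visits that the platform is trying to increase. With the affine link and the unit-ball inventory, the best worst-case share of cumulative utility is asymptotically $\mu(1/\beta_1+1/\beta_2)/d^2$. Policies that probe for half of the horizon and then commit approach this share. The exact ratio in fixed dimension and the ratio for finite catalogs remain open.

## Appendix: Additional Proofs on Counts and Likelihoods

### Proof of Lemma 1

(a) Integrating (1) gives $\int_0^t\lambda_s\,ds=\mu t+N_t-R_t-X_t$, which is the identity. Now take expectations, which are finite by the domination in (b).

(b) Every session's kernel is at most $k$. By thinning, the process is dominated by the Hawkes process with kernel $k$. The latter has mean intensity $\mu H(t)$, where $H$ is the renewal function of the density $k$, counting the renewal at zero.

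The mean of $k$ is $m/(2\mu)$. Wald's identity gives $H(t)\ge2\mu t/m$, and the elementary renewal theorem gives $H(t)\sim2\mu t/m$. Integration yields the claims about $N_T^*$.

Next, the identity in (a) gives
$$\lambda_t\le\mu+\beta_1X_{t-}\le\mu+\beta_1(\mu t+M_{t-}).$$
For $t\le T$ we have $\mathbb EM_t^2=\mathbb EN_t=O(T^2)$. Hence $\|N_T\|_2\le\|M_T\|_2+\int_0^T\|\lambda_t\|_2\,dt=O(T^2)$.

(c) The numbers $\frac12-\alpha_\ell(v_i)$ are nonnegative and sum to $D_i$. So each kernel is at most $k(t)-D_0\min_\ell\beta_\ell e^{-\beta_\ell t}$. This function has mass $1-cD_0$, for some $c=c(\beta_1,\beta_2)>0$. Thus $\beta_2\mathbb EX_t\le\mathbb E\lambda_t\le\mu/(cD_0)$.

(d) Count only the spontaneous sessions in the interval and their descendants. Every delay is stochastically at most $\mathrm{Exp}(\beta_2)$. With $D=D(v)$, the mean intensity at time $t$ into the interval is therefore at least
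$$\mu\sum_{j\ge0}(1-D)^j\,\mathbb P(\mathrm{Poisson}(\beta_2t)\ge j)\ge\mu\,\frac{1-e^{-D\beta_2t}}D.$$
For $D=0$, read the right side as its limit. Integrate over $[0,\tau]$, and use $x-1+e^{-x}\ge x^2/(x+2)$ with $x=D\beta_2\tau$. ∎

### Proof of Lemma 2

Here $p$ and $K$ are fixed, so $\eta=O(T^{-1/2})$ and $n=O(T^2)$. We use the standard supermartingale
$$\exp\Big(\vartheta M_t-(e^\vartheta-1-\vartheta)\int_0^t\lambda_s\,ds\Big).$$

*The budget.* We have $\int_0^\sigma\lambda_t\,dt\le B+n$. Taking $\vartheta=B/(n\sqrt p)$ gives
$$\mathbb P(M_\sigma>B/\sqrt p)\le e^{-p/(2+2\epsilon)}+o(1).$$
By Lemma 1(a), outside an event of probability $e^{-p/4}+o(1)$,
$$R_\sigma\le(1+p^{-1/2})B.\tag{14}$$

*Regularity of the intensity.* Take $\vartheta=1$, restart the supermartingale at each integer $j\le T$, and apply the maximal inequality. With probability $1-o(1)$, for all such $j$ and all $t\in[j,T]$,
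$$N_t-N_j\le2\int_j^t\lambda_s\,ds+2\log T.$$

Since $k(t)$ is within constant factors of $e^{-\beta_2t}$, we have $e^{-\beta_2(t-s)}\lambda_s\le C\lambda_t$ for $s\le t$. So each unit window contributes $O(\lambda_t+\log T)$ to
$$A_t:=\sum_{t_i<t}k(t-t_i).$$
For $t\le\sigma$, the at most $n$ sessions older than $(2/\beta_2)\log T$ contribute $O(1)$ in total. As $\lambda_t\ge\mu$, it follows that $A_t=O(\lambda_t\log^2T)$. In particular, for large $T$,
$$A_t\le T^{1/8}\lambda_t\qquad(t\le\sigma).\tag{15}$$
This implies $|G_t|/\lambda_t=O(T^{-3/8})$ and $\lambda_t(e_1)=(1+o(1))\lambda_t$, uniformly on $[0,\sigma]$.

*Parts (b) and (c).* Assume (14) and (15). Let $\Pi$ be any orthogonal projection on $\mathbb R^p$, and put $\zeta=\eta\Pi z$ and $\tilde a_i=a_i+T^{-1/4}$. By (15),
$$\sum_{t_i<t}k(t-t_i)\tilde a_i\le(1+o(1))\lambda_t.$$
Cauchy–Schwarz and $\int k=1$ then give
$$\operatorname{tr}(\Pi V)\le(1+o(1))\,\eta^2\sum_i\frac{|\Pi y_i|^2}{4\tilde a_i}.$$

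We claim that, uniformly in $i$ and $\Pi$,
$$\frac{|\Pi y_i|^2}{4\tilde a_i}\le D_i+\tfrac12\Pi y_i\cdot\zeta-\tfrac14|\zeta|^2+o(D_i+1/T).\tag{16}$$

- Suppose $D_i\le T^{-1/8}$. Expand the inequality $|\Pi y_i-\zeta|^2\le|v_i-u|^2\le4D_i$. Since $\tilde a_i=1+o(1)$ and $|\Pi y_i|^2=O(D_i+1/T)$, this gives (16).
- Suppose $D_i>T^{-1/8}$. From $|v_i-(u\cdot v_i)u|^2\le4a_iD_i$ we get $|\Pi y_i|\le2\sqrt{a_iD_i}+|\zeta|$. The left side of (16) is then at most $D_i+O(T^{-3/8})$. This error and both terms involving $\zeta$ are $o(D_i)$.

Summing (16), and using $\eta^2(R_\sigma+n/T)=O(1)$, gives
$$\operatorname{tr}(\Pi V)\le(1+o(1))\,\eta^2\sum_i\Big(D_i+\tfrac12\Pi y_i\cdot\zeta-\tfrac14|\zeta|^2\Big)+o(1).$$
Because $|\Pi y_i-\zeta|^2\le4D_i$, each summand is at most $2D_i+|\zeta|^2/2$. Also $\eta^2B=p^2$ and $n\eta^4\to(1+\epsilon)p^2$. Taking $\Pi=I$ and using (14) proves (b).

For $\Pi=\Pi_0$, the cross terms sum to zero. When $N_T\ge n$ there are exactly $n$ summands, and (14) gives (c).

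*Part (a).* Put $F_t=G_t/\lambda_t$ and $C_0=(6+K^2)p^2$. Let $\Gamma$ be the predictable set of times $t\le\sigma$ at which
$$A_t\le T^{1/8}\lambda_t\quad\text{and}\quad\int_0^t|F_s|^2\lambda_s\,ds\le C_0.$$
Under (14) and (15), part (b) shows that $\Gamma=[0,\sigma]$. The martingale isometry gives
$$\mathbb E\Big|\int_\Gamma F\,dM\Big|^2\le C_0,\qquad\mathbb E\Big\|\int_\Gamma FF^\top dM\Big\|_{\mathrm{Frob}}^2=O(T^{-3/4}).$$

Let $\mathcal E$ be the event that (14) and (15) hold, the first integral has squared norm at most $C_0e^{p/4}$, and the second has norm at most $T^{-1/4}$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le2e^{-p/4}+o(1)$.

On $\mathcal E$, the vector $S$ is bounded, $\sup_{t\le\sigma}|F_t|=o(1)$, and $\int_0^\sigma FF^\top dN=V+o(1)$. Therefore, uniformly for bounded $h$,
$$\begin{aligned}\log\Lambda(h)&=\int_0^\sigma\log(1+h\cdot F)\,dN-\int_0^\sigma (h\cdot F)\,\lambda\,dt\\&=h\cdot S-\frac{1+o(1)}2\int_0^\sigma(h\cdot F)^2\,dN\\&=h\cdot S-\tfrac12h^\top Vh+o(1).\end{aligned}$$
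∎
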